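# The Cost of the Conjugate Gradient Rate in Finite Precision: Tight Bounds Under Power Law Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic problems with target exponent $\zeta$ and eigenvalue exponent $\nu$, exact Conjugate Gradients (CG) has loss $O(n^{-(2+\nu)\zeta})$ after $n$ steps. In floating point experiments this rate degrades to $n^{-2\zeta}$ unless the steps are reorthogonalized, at a cost quadratic in $n$. We prove that this cost is unavoidable. Every Krylov method that attains the CG rate with $b$-bit arithmetic needs $\Omega(n^2/b)$ vector operations, however much memory and scalar computation it uses. More generally, for word lengths $C\log n\le b\le n^{o(1)}$ we find the optimal exponent at every cost. With $n$ operator products and $n^\gamma$ vector operations, $1\le\gamma\le2$, it equals $\zeta\max\{2+\nu(\gamma-1),\,(2+\nu)\gamma/2\}$. The same argument shows that Krylov methods in logarithmic precision need $\min(\sqrt\kappa,N^2)$ operations, up to logarithms, on $N\times N$ systems with condition number $\kappa$. In exact arithmetic, $O(\min(\sqrt\kappa,N))$ suffice.

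**Keywords:** Conjugate Gradients, finite precision, reorthogonalization, power-law spectrum, lower bounds, potential theory

## 1 Introduction

The convergence of gradient methods on a large quadratic problem is determined by two spectral distributions, that of the eigenvalues and that of the target. Velikanov and Yarotsky (2024) classified the attainable rates when these are power laws with exponents $\nu$ and $\zeta$. The best predefined schedule of learning rates and momenta gives the loss $n^{-2\zeta}$. CG is the only method in their classification that profits from the decay of the eigenvalues, and it has the tight rate

$$L_n=O(n^{-(2+\nu)\zeta}).\tag{1}$$

Their experiments show that this advantage is fragile. On a diagonal problem with $\nu=1.5$, CG follows (1) for about twenty steps and then falls back to $n^{-2\zeta}$. The faster rate returns if each step is orthogonalized against all earlier ones, which takes of order $n^2$ inner products and vector updates.

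This is a quantitative instance of a difficulty as old as CG itself. Short recurrences are cheap but lose the fast convergence to rounding, while reorthogonalization keeps the convergence but is expensive. The behavior of particular implementations is well understood (Paige, 1980; Greenbaum, 1989; Meurant and Strakoš, 2006). That theory leaves open whether some other method could be both cheap and fast.

We show that no Krylov method can. The relevant resource is the number of *bits* by which the computation adapts to the problem. The rate (1) requires of order $n^2$ bits, and an inner product supplies only one machine word.

**Our contribution.**

1. We prove a general inequality relating convergence, precision and the number of bits of adaptation (Theorem 4.1). It applies to every method built from operator products and linear combinations.
2. We deduce lower bounds under power-law conditions (Theorem 4.2). In particular, the rate (1) needs $\Omega(n^2/b)$ operations, even if only the scalars are rounded.
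3. We give a stable algorithm with matching exponents for all $\zeta,\nu>0$ and all costs between linear and quadratic (Theorem 4.5 and Corollary 4.6).
4. We determine, up to logarithms, the worst-case cost of Krylov methods for positive definite linear systems (Theorem 4.7).

**Paper organization.** Section 2 defines the problems and the arithmetic. Section 3 summarizes the results, and Section 4 states and derives them. The appendix contains the literature review and the proofs of the two underlying technical results.

## 2 The setting

### 2.1 Problem definition and spectral assumptions

Consider the loss $\frac12\|J\mathbf w-\mathbf f\|^2$ on a real Hilbert space. Gradient methods started at zero keep $\mathbf w$ in the form $J^\dagger\mathbf x$, so we work with

$$L(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf f\|^2,\qquad A=JJ^\dagger .$$

We assume that $A$ is compact and positive definite, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Let $f_k$ be the coordinates of $\mathbf f$ in the eigenbasis, and let $\rho=\sum_kf_k^2\delta_{\lambda_k}$. The class $\mathrm P(\zeta,\nu)$ consists of the problems satisfying the two conditions of Velikanov and Yarotsky (2024), with constants normalized to one:

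$$\rho((0,\lambda])\le\lambda^\zeta\quad(\lambda>0),\qquad \lambda_k\le k^{-\nu}\quad(k\ge1).\tag{2}$$

### 2.2 Algorithms and arithmetic

**Operations.** A *method* starts with the vector $\mathbf f$, may store any number of vectors, and outputs one of them. It has three operations. At precision $b$, with $u=2^{-b}$, they behave as follows.

- A *product* returns $A\mathbf v$ with an error of norm at most $u\|\mathbf v\|$.
- An *update* returns $\alpha\mathbf v+\alpha'\mathbf v'$ with an error of norm at most $u(|\alpha|\|\mathbf v\|+|\alpha'|\|\mathbf v'\|)$.
- An *inner product* returns a word of $O(b)$ bits. If $\|\mathbf v\|\|\mathbf v'\|\le1/u$, this word is within $u(1+\|\mathbf v\|\|\mathbf v'\|)$ of $\langle\mathbf v,\mathbf v'\rangle$.

We call updates and inner products *vector operations*. Scalar computation and scalar randomness are free. As usual in rounding error analysis (Higham, 2002), a guarantee must hold for all *admissible* errors, meaning those within the stated bounds.

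The model contains Gradient Descent, Heavy Ball, Steepest Descent and CG, as well as limited-memory quasi-Newton methods, polynomial preconditioning and all reorthogonalization schemes. It excludes methods that manipulate individual entries of $A$ or of the vectors. In finite dimension we also consider *methods with probes*, which may additionally draw any number of independent standard Gaussian vectors.

**Feedback.** A *program* is a fixed finite list of products, updates and (if allowed) probes, with fixed operands, real coefficients and output. Every run of a method executes some program.

We say that a method has *feedback* $B\ge1$ if, for each value of its scalar randomness, it can execute at most $2^B$ different programs. The choice among them may depend in any way on the problem, the errors and the probes.

A method that computes $m$ inner products has feedback $O(mb)$, because the returned words determine its program. A method that performs $m$ products and updates with $O(b)$-bit coefficients has feedback $O(m(b+\log m))$, even if its inner products are exact and free.

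## 3 Overview of results

**The optimal exponents.** Suppose that a method may use $n$ products and $m$ vector operations, with $C\log n\le b\le n^{o(1)}$. The best worst-case loss on $\mathrm P(\zeta,\nu)$ is then $n^{-\xi+o(1)}$, with $\xi$ given in Table 1.

| | $m\asymp n$ | $m=n^\gamma$ | $m\asymp n^2$ |
|---|---|---|---|
| $\nu\le2$ | $2\zeta$ | $(2+\nu(\gamma-1))\zeta$ | $(2+\nu)\zeta$ |
| $\nu\ge2$ | $(1+\nu/2)\zeta$ | $(2+\nu)\gamma\zeta/2$ | $(2+\nu)\zeta$ |

*Table 1: Optimal exponents in finite precision. In exact arithmetic every entry is $(2+\nu)\zeta$. The first row is also optimal for methods with probes.*

**A transition at $\nu=2$.** For $\nu\le2$, no method with a bounded number of inner products per step improves on the exponent of predefined schedules. This range contains the synthetic example above and the MNIST kernel problem of Velikanov and Yarotsky (2024), where $\nu\approx1.37$. For such methods our lower bound is $(n^2b^\nu)^{-\zeta}$. It separates from (1) at $n\asymp b$, which is consistent with the observed change of slope.

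For $\nu>2$, a given total number of operations is best spent on few steps with full orthogonalization.

**The mechanism.** Here is an informal explanation. If the top $k$ eigenvectors are removed, a polynomial of degree $h$ resolves the spectrum down to $\lambda\approx h^{-2}k^{-\nu}$. Each step, however, amplifies the errors in about $k$ of the removed directions by at least a constant factor. Holding them down takes about $k$ bits per step. This suggests the loss $T(n,B)^{-\zeta}$, where for $n\le B\le n^2$

$$T(n,B)=\max_{\substack{1\le k\le h\le n\\ hk\le B}}h^2k^\nu=\begin{cases}n^{2-\nu}B^\nu,&\nu\le2,\\ B^{1+\nu/2},&\nu\ge2.\end{cases}\tag{3}$$

The proof assumes no such structure. It shows that any residual polynomial that decays quickly near zero must be large on average elsewhere. It then shows that making the computed residual small at the eigenvalues, despite this, costs bits.

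## 4 Lower and upper bounds: detailed results

Constants $c,C>0$ may change from line to line. They may depend on $\zeta,\nu$ in Sections 4.2 and 4.3, and are absolute elsewhere in Section 4 and in the appendix.

### 4.1 A general feedback inequality (Appendix B)

Let $\epsilon<\theta\le1$ be powers of two. For each power of two $a$ with $\epsilon<a\le\theta$, divide the *band* $(a/2,a]$ into $J_a\ge1$ equal cells. Declare each band either *noisy* or *exact*.

Let $A$ be diagonal, with one marked eigenvalue $\lambda_j$ in each cell and with $f_j\ne0$ for each marked $j$. In noisy bands the marked eigenvalues are arbitrary fixed points of their cells. In exact bands they are independent and uniform in their cells. All sums over $j$ below run over marked eigenvalues.

For $\lambda_j$ in the band $(a/2,a]$, and for an output $\mathbf x$, put

$$w_j=\frac1{\sqrt a\,J_a},\qquad R_j=\frac{(\mathbf f-A\mathbf x)_j}{f_j}.$$

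Let $D=\sum_aJ_a$ and $W=\sum_jw_j$, so that $(2\epsilon)^{-1/2}\le W\le3\epsilon^{-1/2}$. Let $w_*$ be the largest weight in a noisy band, or zero if there are no noisy bands. Finally, define

$$\sigma=\sum_{a\text{ noisy}}\frac{b+\log(nD)}{J_a}+\sum_{a\text{ exact}}\frac{\sqrt B+\log(nD)}{J_a}.$$

**Theorem 4.1.** *There are absolute constants $c,C,M$ with the following property. Suppose that $n,b,B\ge1$ and*

$$\sigma\le c,\qquad \epsilon^{-1/2}>C\big(n\theta^{-1/2}+Bw_*\big).\tag{4}$$

*Then there are random admissible errors under which every method with at most $n$ products and feedback $B$ satisfies, with probability at least $3/4$,*

$$\sum_jw_jR_j^2>W/M^2.\tag{5}$$

*If all bands are noisy, the method may use probes.*

The errors in this theorem are of a mild kind. Updates are exact. A product replaces $\lambda_jv_j$ by $\lambda_jv_j(1+e)$, with $|e|\le u$, and does so only in noisy bands. The numbers $e$ are drawn in advance, independently of the method.

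### 4.2 Power-law spectra: lower bounds

**Theorem 4.2.** *Let $\zeta,\nu>0$, let $n$ be sufficiently large, and assume $b\ge\log_2n$ and $nb\le B\le n^2$. For every method with at most $n$ products and feedback $B$, there are a problem in $\mathrm P(\zeta,\nu)$ and admissible errors such that*

$$L(\mathbf x)\ge c\,T^{-\zeta}$$

*with probability at least $3/4$. Here:*

1. *$T=T(n,B)$ for methods without probes.*
2. *For methods with probes, $T=T(n,B)$ if $\nu\le2$, and $T=B^\nu$ if $\nu>2$.*
3. *For methods without probes whose products and updates are exact, $T=n^2B^{\nu/2}$.*

**Proof.** We use the construction of Section 4.1, with no unmarked eigenvalues and with

$$J_a=\big\lfloor(1-2^{-1/\nu})a^{-1/\nu}\big\rfloor,\qquad f_j^2=\frac{(1-2^{-\zeta})(a/2)^\zeta}{J_a}.$$

The band $(a/2,a]$ and those above it contain at most $a^{-1/\nu}$ eigenvalues. This band and those below it have $\rho$-mass at most $(a/2)^\zeta$. Hence (2) holds.

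Let $\epsilon$ be the largest power of two not exceeding $(C_2T)^{-1}$. Let $\theta$ be the largest power of two not exceeding $K^{-\nu}$, where $K$ and the exact bands are chosen as follows.

| Case | $K$ | Exact bands |
|---|---|---|
| (i) statements 1 and 2, $\nu\le2$ | $C_1B/n$ | none |
| (ii) statement 1, $\nu>2$ | $C_1b$ | $a\le(C_1\sqrt B)^{-\nu}$ |
| (iii) statement 2, $\nu>2$ | $C_1b$ | none |
| (iv) statement 3 | $C_1\sqrt B$ | all |

We choose $C_1$ large, then $C_2$ large, and take $n\ge C_2$. Then $J_a\asymp a^{-1/\nu}$ and $w_j\asymp a^{1/\nu-1/2}$.

We have $D\le\epsilon^{-1/\nu}\le n^C$, so $\log(nD)\le Cb$. Our assumptions also give $b\le B/n$ and $b\le\sqrt B$. Summing geometric series yields $\sigma\le C/C_1$ in every case. This is the first condition in (4).

For the second condition, let the constants now depend on $C_1$.

- In case (i), $w_*\le CK^{\nu/2-1}$. Both $n\theta^{-1/2}$ and $Bw_*$ are therefore at most $CnK^{\nu/2}\le C\sqrt T$.
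- In case (ii), $Bw_*\le CB\cdot B^{\nu/4-1/2}=C\sqrt T$. Also, $n\theta^{-1/2}\le C(nb)\,b^{\nu/2-1}\le C\sqrt T$.
- In case (iii), $n\theta^{-1/2}\le C(nb)^{\nu/2}\le C\sqrt T$. Also, $Bw_*\le CB\epsilon^{1/\nu-1/2}\le CC_2^{-1/\nu}\epsilon^{-1/2}$.
- In case (iv), $w_*=0$ and $n\theta^{-1/2}\le C\sqrt T$.

Thus (4) holds for large $C_2$. Since $f_j^2\ge c\,\epsilon^{\zeta+1/2}w_j$, inequality (5) gives

$$2L(\mathbf x)=\sum_jf_j^2R_j^2\ge c\,\epsilon^{\zeta+1/2}W\ge c\,T^{-\zeta}.$$

By averaging, some fixed choice of eigenvalues and relative errors retains the probability $3/4$. ∎

For $\nu\le2$, statements 1 and 2 do not use random eigenvalues. They also hold for the single problem $\lambda_k=k^{-\nu}$, $f_k^2\asymp k^{-\zeta\nu-1}$, truncated to finite dimension if probes are used. Indeed, with a smaller constant in $J_a$, every cell contains an eigenvalue that we can mark. So even exact prior knowledge of the spectrum does not help.

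**Corollary 4.3.** *Let $b\ge\log_2n$ and $m\ge n$. Suppose that a method without probes guarantees the loss $O(n^{-(2+\nu)\zeta})$ on $\mathrm P(\zeta,\nu)$ with $n$ products and $m$ inner products. Then $mb=\Omega(n^2)$. This remains true if its products and updates are exact.*

**Proof.** Otherwise statement 3 applies with $B=Cmb=o(n^2)$ and gives $T=o(n^{2+\nu})$. ∎

### 4.3 Matching upper bounds (Appendix C)

Our algorithm is an accelerated gradient method that stores a gradient whenever the curvature along it is too large. It then minimizes exactly over the stored directions. Momentum is kept when a direction is added.

**Proposition 4.4.** *Let $S$ be self-adjoint with $\mu I\preceq S\preceq2I$. Let $\|\mathbf r\|\le2$, $0<\mu,\Delta\le1$ and $\mu\le\theta\le9$. Suppose that every compression of $S$ to a $k$-dimensional subspace has determinant less than $(\theta/4)^k$. Put $\Omega=2k/(\mu\Delta)$ and assume $b\ge C\log\Omega$.*

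*Then a deterministic method computes $S^{-1}\mathbf r$ within distance $\Delta$, for all admissible errors. It uses*

$$O\big(k+\sqrt{\theta/\mu}\,\log\Omega\big)$$

*products with $S$ and $O(k)$ times as many vector operations.*

**Theorem 4.5.** *Let $n$ be sufficiently large, $n\le m\le n^2$ and $b\ge C\log n$. There is a deterministic method with at most $n$ products and $m$ vector operations such that, on all of $\mathrm P(\zeta,\nu)$ and for all admissible errors,*

$$L(\mathbf x)\le C(\log n)^{(2+\nu)\zeta}\,T(n,m)^{-\zeta}.$$

**Proof.** Take integers $1\le k\le h\le n$, and set

$$\mu=h^{-2}k^{-\nu},\qquad S=A+\mu I,\qquad\theta=\min(9,\,8e^\nu k^{-\nu}).$$

By the minimax principle, a $k$-dimensional compression of $S$ has determinant at most

$$\prod_{j\le k}(j^{-\nu}+\mu)\le2^k(k!)^{-\nu}<(\theta/4)^k.$$

So Proposition 4.4 applies, and $\sqrt{\theta/\mu}\le Ch$.

Fix an integer $q>\zeta/2$ and put $\Delta=c\mu^{\zeta/2}$. Starting with $\mathbf r_0=\mathbf f$, compute $\mathbf y_i$ within $\Delta$ of $S^{-1}\mathbf r_{i-1}$ and set $\mathbf r_i=\mu\mathbf y_i$, for $i=1,\dots,q$. Output $\mathbf x=\sum_i\mathbf y_i$.

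Since $\|\mu S^{-1}\|\le1$, we have $\mathbf r_i=(\mu S^{-1})^i\mathbf f+O(\Delta)$, and in particular $\|\mathbf r_i\|\le2$. Moreover, $A\mathbf y_i=\mathbf r_{i-1}-\mathbf r_i+O(\Delta)$. Hence

$$\mathbf f-A\mathbf x=(\mu S^{-1})^q\mathbf f+O(\Delta).$$

By (2) and integration by parts,

$$\|(\mu S^{-1})^q\mathbf f\|^2\le\int_0^\infty\Big(\frac\mu{\lambda+\mu}\Big)^{2q}d(\lambda^\zeta)=C\mu^\zeta .$$

The loss is thus $O((h^2k^\nu)^{-\zeta})$, at the cost of $O(h\log n)$ products and $O(hk\log n)$ vector operations. For $\nu\le2$ take $h=\lfloor cn/\log n\rfloor$ and $k=\min(h,\lfloor m/n\rfloor)$. For $\nu>2$ take $h=k=\lfloor c\sqrt m/\log n\rfloor$. ∎

**Corollary 4.6.** *Let $1\le\gamma\le2$ and $C\log n\le b\le n^{o(1)}$. The optimal worst-case loss on $\mathrm P(\zeta,\nu)$ with $n$ products and $n^\gamma$ vector operations is $n^{-\xi+o(1)}$, where*

$$\xi=\zeta\max\Big\{2+\nu(\gamma-1),\ \frac{(2+\nu)\gamma}2\Big\}.$$

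*For $\nu\le2$, probes do not change this exponent.*

**Proof.** Combine Theorem 4.5 with Theorem 4.2 for $B=Cn^\gamma b$. If this $B$ exceeds $n^2$, first raise the allowed number of products to $\lceil\sqrt B\rceil=n^{1+o(1)}$. ∎

### 4.4 Linear systems

Exact CG solves an $N\times N$ system in $N$ steps. The next result shows that this finite termination requires about $N^2$ bits of feedback.

**Theorem 4.7.** *Let $\kappa\ge4$ and $N\ge C\log^3\kappa$. Consider a method without probes that achieves $\|A\mathbf x-\mathbf f\|\le\|\mathbf f\|/M$, with probability at least $1/2$, on every $N\times N$ system with $\kappa^{-1}I\preceq A\preceq I$. Then its number of products $n$ and its feedback $B$ satisfy*

$$n\ge c\sqrt\kappa\qquad\text{or}\qquad B\ge cN^2/\log^4\kappa .$$

*This holds even if products and updates are exact.*

**Proof.** Take $s=\lfloor\log_2\kappa\rfloor$ exact bands, with $\theta=1$, $\epsilon=2^{-s}$, $J_a=\lfloor N/s\rfloor$ and $f_j^2=w_j$. Give the remaining coordinates eigenvalue $1$ and target $0$. Then

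$$\sigma\le\frac{2s^2}N\big(\sqrt B+\log(nN)\big).$$

If both alternatives fail, (4) holds. Inequality (5) then says that $\|A\mathbf x-\mathbf f\|>\|\mathbf f\|/M$ with probability at least $3/4$, a contradiction. ∎

The total number of operations is therefore $\Omega(\min\{\sqrt\kappa,\ N^2/(b\log^4\kappa)\})$. For $\|\mathbf f\|=1$ and $b=C\log(N\kappa)$, Proposition 4.4 matches this up to logarithms. Apply it with $S=A$, $\mu=1/\kappa$ and $\Delta=1/M$, and with either $(k,\theta)=(1,9)$ or $(k,\theta)=(N+1,\mu)$. In the second case the determinant condition is vacuous.

## 5 Conclusion

The gap between the exponents $2\zeta$ and $(2+\nu)\zeta$ has a definite price. Closing it takes of order $n^2$ bits of adaptation, and smaller budgets give the exponents in Table 1. No rearrangement of the CG recurrences can make the rate (1) available at linear cost with short machine words.

Three questions remain open.

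- For $\nu>2$, our lower bound for methods with probes does not match the upper bound.
- The upper and lower bounds agree only up to powers of $b$. We have not shown that longer words can always replace vector operations.
- Statements 1 and 2 of Theorem 4.2 concern worst-case admissible errors. They limit every guarantee derived from the standard error bounds, but they do not describe a particular rounding rule.

## Appendix A. Related work

**Power-law spectra.** The study of CG under such conditions goes back to Nemirovskiy and Polyak (1984). Our starting point is Velikanov and Yarotsky (2024), who proved the tightness of (1) for general exponents and observed its numerical breakdown. Their lower bound for predefined schedules concerns a single program in exact arithmetic. We bound families of $2^B$ programs in the presence of errors.

**CG in finite precision.** Paige (1980) explained the loss of orthogonality in the Lanczos process. Greenbaum (1989) related computed CG to exact CG on a matrix with small clusters in place of the eigenvalues. See Meurant and Strakoš (2006) and Carson et al. (2022) for surveys.

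The closest earlier lower bound known to us is due to Musco et al. (2018). They construct spectra on which exact CG is very fast, while any polynomial that is small on tiny intervals around the eigenvalues has degree polynomial in $\kappa$. This limits what Greenbaum's analysis can give. It does not constrain general methods, since reorthogonalization evades it. The precision needed by particular algorithms is also studied by Kelner et al. (2021) and Sinha (2026).

**Reducing the cost.** Selective and partial reorthogonalization (Parlett and Scott, 1979; Simon, 1984) omit many of the inner products. Corollary 4.3 shows that their worst-case saving is at most a factor $O(b)$ if the rate (1) is kept. Peng and Vempala (2021) identify the growth of word length as the obstacle to fast sparse solvers based on CG, and circumvent it with random blocks. Theorem 4.7 shows that the obstacle applies to all methods started from the right-hand side alone. Matrix-vector query bounds, such as those of Dereziński et al. (2026), cover broader classes of algorithms but count only products.

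**Deflation.** Trading $k$ large eigenvalues for a better condition number is classical (Axelsson and Lindskog, 1986; Nicolaides, 1987). Liu et al. (2023) combine this idea with acceleration and obtain product counts like ours. Proposition 4.4 is a deterministic version of the idea, based on Nesterov (1983), that allows a short error analysis.

**Sources of the technique.** Our viewpoint resembles the data-rate theorems of control (Nair and Evans, 2004; Tatikonda and Mitter, 2004) and their connection with Bode's sensitivity integral (Martins and Dahleh, 2008). Lemma B.1 plays the role of that integral. Estimates like Lemma B.2 are familiar in the theory of quasi-periodic operators (Goldstein and Schlag, 2001). Lemma B.3 uses the classical superharmonicity of Riesz kernels for stable laws (Landkof, 1972).

## Appendix B. Proof of Theorem 4.1

### B.1 Two estimates for polynomials

Let $p$ be a polynomial of degree at most $n+1$ with $p(0)=1$, and let $M>1$. Put

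$$\varphi(z)=\log_+|Mp(z)|,\qquad Z(a)=\max_{|z|\le a}\varphi(z).$$

The function $\varphi$ is continuous, nonnegative and subharmonic on $\mathbb C$. We use standard properties of such functions (Ransford, 1995). The constants in this subsection do not depend on $M$.

**Lemma B.1.** *There is an absolute constant $\Lambda\ge1$ such that, if $\theta\ge\Lambda^2\epsilon$, then*

$$H:=\sup_{a\ge\Lambda\epsilon}\frac{Z(a)}{\sqrt a}\le C\Big(\frac n{\sqrt\theta}+\int_\epsilon^\theta\frac{\varphi(x)}{x^{3/2}}\,dx\Big).$$

**Proof.** The function $\psi(z)=\varphi(z^2)$ is subharmonic and grows logarithmically. In each half-plane it is therefore bounded by its Poisson integral:

$$\psi(z)\le\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|y-z|^2}\,\psi(y)\,dy .$$

For $|z_0|\le r$, the submean inequality and $\psi\ge0$ give $\psi(z_0)\le(\pi r^2)^{-1}\iint_{|z|\le2r}\psi$. The area integral of $|\operatorname{Im}z|/|y-z|^2$ over this disc is at most $Cr$ if $|y|\le4r$, and at most $Cr^3/y^2$ otherwise. Substituting $a=r^2$ and $x=y^2$, we obtain

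$$\frac{Z(a)}{\sqrt a}\le C_0\int_0^\infty\frac{\varphi(x)\,dx}{\sqrt x\,(a+x)}.\tag{6}$$

Let $a\ge\Lambda\epsilon$. The part of this integral over $[0,\epsilon]$ is at most

$$Z(\Lambda\epsilon)\,\frac{2\sqrt\epsilon}{\Lambda\epsilon}\le\frac{2H}{\sqrt\Lambda}.$$

For $x\ge\theta$, the maximum principle for $p(z)/z^{n+1}$ outside the disc of radius $\theta/\Lambda$ gives

$$\varphi(x)\le Z(\theta/\Lambda)+(n+1)\log(\Lambda x/\theta).$$

Since $Z(\theta/\Lambda)\le H\sqrt{\theta/\Lambda}$, the part of the integral over $[\theta,\infty)$ is at most

$$\frac{2H}{\sqrt\Lambda}+\frac{2(n+1)(\log\Lambda+2)}{\sqrt\theta}.$$

Choose $\Lambda\ge1$ with $4C_0/\sqrt\Lambda\le1/2$ and take the supremum in (6). As $H$ is finite, the terms containing it can be absorbed on the left. ∎

The definition of $H$ also gives

$$H\ge\frac{\log M}{\sqrt{\Lambda\epsilon}},\qquad Z(8a)\le C\sqrt a\,H\quad(a\ge\epsilon).\tag{7}$$

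The next lemma controls the integral in Lemma B.1 by values near the eigenvalues. It depends only logarithmically on the size of the neighborhoods.

**Lemma B.2.** *Divide $(a/2,a]$ into $J$ equal cells and choose a point $\lambda_j$ in each. For $0<\delta\le1/(4J)$, let $\varphi_j^*$ be the maximum of $\varphi$ on $[\lambda_j-\delta a,\lambda_j+\delta a]$. Then*

$$\int_{a/2}^a\frac{\varphi(x)}{x^{3/2}}\,dx\le\frac C{\sqrt a\,J}\Big(\sum_j\varphi_j^*+Z(8a)\log\frac1\delta\Big).$$

**Proof.** Rescale to $a=1$ and write $Z=Z(8)$. On the disc $|z|<4$, take the Riesz decomposition

$$\varphi(z)=h(z)+\int\log|z-y|\,d\omega(y),$$

where $h$ is harmonic and $\omega$ is the Riesz measure restricted to this disc. Jensen's formula and $0\le\varphi\le Z$ show that $\omega$ has mass at most $Z/\log2$. It follows that the $L^1$ norm of $h$ on the disc is at most $CZ$. Hence $|\nabla h|\le CZ$ for $|z|\le3$.

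For $0<|t|\le1/2$ and $|y|<4$ we have

$$\int_0^2\big|\log|x+t-y|-\log|x-y|\big|\,dx\le C|t|\log\frac1{|t|}.$$

Indeed, replacing $y$ by its real part only increases the integrand. For real $y$, the region $|x-y|\le2|t|$ contributes $O(|t|)$, and elsewhere the integrand is at most $2|t|/|x-y|$. Consequently,

$$\int_0^2|\varphi(x+t)-\varphi(x)|\,dx\le CZ|t|\log\frac1{|t|}.\tag{8}$$

Let $\bar\varphi(x)$ be the mean of $\varphi$ over $[x-\delta,x+\delta]$. By (8), on $[1/2,1]$ we have

$$\int|\varphi-\bar\varphi|\le CZ\delta\log\frac1\delta,\qquad\int|\bar\varphi'|\le CZ\log\frac1\delta .$$

Comparing $\bar\varphi$ on each cell with its value at $\lambda_j$ gives

$$\int\bar\varphi\le\frac1{2J}\Big(\sum_j\bar\varphi(\lambda_j)+\int|\bar\varphi'|\Big).$$

Since $\bar\varphi(\lambda_j)\le\varphi_j^*$, the lemma follows. ∎

### B.2 Errors that a fixed program cannot cancel

We need an anticoncentration bound that loses nothing as the number of variables grows. Heavy tails make this possible.

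**Lemma B.3.** *There is a real random variable $\chi$ with $\Pr(|\chi|>y)\le Cy^{-1/2}$ and the following property. If $\chi_1,\dots,\chi_n$ are independent copies of $\chi$, then*

$$\mathbb E\,\Big|\sum_{U\subseteq\{1,\dots,n\}}c_U\prod_{t\in U}\chi_t\Big|^{-1/2}\le\Big(\max_U|c_U|\Big)^{-1/2}$$

*for all real coefficients $c_U$.*

**Proof.** Let $g_t$ be the density with characteristic function $e^{-t|y|^{1/2}}$. The function $g_1$ is even and bounded, with tails $O(|x|^{-3/2})$. We have $g_t*g_s=g_{t+s}$ and $g_t(x)=t^{-2}g_1(x/t^2)$. By scaling,

$$\int_0^\infty g_t(x)\,dt=c_0|x|^{-1/2},\qquad0<c_0<\infty .$$

Give $\chi$ the density $g_\tau$ with $\tau=\|g_1\|_\infty/c_0$. Then

$$\mathbb E|x+\chi|^{-1/2}=c_0^{-1}\int_\tau^\infty g_t(x)\,dt\le\min(|x|^{-1/2},1).$$

By homogeneity, $\mathbb E|x+y\chi|^{-1/2}\le\min(|x|^{-1/2},|y|^{-1/2})$ for all real $x,y$.

Now fix $U$ and write the polynomial as $P_0+\chi_nP_1$. Integrate over $\chi_n$, using the bound $|P_1|^{-1/2}$ if $n\in U$ and the bound $|P_0|^{-1/2}$ otherwise. Repeating this for $\chi_{n-1},\dots,\chi_1$ leaves $|c_U|^{-1/2}$. ∎

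### B.3 Completion of the proof

The constant $M$ will be fixed at the end, and the constant $c$ in (4) after it. The condition $\sigma\le c$ forces $D\ge1/c$, so we may assume that $D$ is large and $D\ge2M$. The second condition in (4) lets us assume $\theta\ge\Lambda^2\epsilon$. Condition on the scalar randomness of the method. This fixes a family of at most $2^B$ programs.

**Step 1: the errors.** Put $\beta=\lceil\sqrt B\rceil$ and

$$\delta_a=\begin{cases}2^{-b}(nD)^{-5},&a\text{ noisy},\\2^{-\beta}(nD)^{-5},&a\text{ exact}.\end{cases}$$

If $\lambda_j$ lies in a noisy band $(a/2,a]$, let the $t$-th product multiply coordinate $j$ by

$$\lambda_j+s_j\chi_{jt},\qquad s_j=n\delta_aa,$$

where the $\chi_{jt}$ are independent copies of $\chi$. There are no other errors in products or updates.

The bound $|s_j\chi_{jt}|\le u\lambda_j$ holds whenever $|\chi_{jt}|\le(nD)^4/2$. There are at most $nD$ variables, so all errors are admissible except with probability $C/(nD)$. On that exceptional event, we set the actual errors to zero. It suffices to analyze the unmodified errors and add this probability at the end.

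**Step 2: the polynomial of a program.** Fix a program, and suppose first that it has no probes. Regard the multiplier in the $t$-th product as a variable $y_t$. This variable multiplies only expressions in $y_1,\dots,y_{t-1}$. Coordinate $j$ of the output is therefore $f_jQ(y_1,\dots,y_n)$, where $Q$ is affine in each variable and does not depend on $j$. Define

$$q(x)=Q(x,\dots,x),\qquad p(x)=1-xq(x).$$

We use the notation of Section B.1 for this $p$, with $\delta=\delta_a$ in each band.

**Step 3: noisy bands.** For $\lambda_j$ in a noisy band, expand

$$1-\lambda_jQ(\lambda_j+s_jz_1,\dots,\lambda_j+s_jz_n)=\sum_Uc_U\prod_{t\in U}z_t .$$

At $z_t=\chi_{jt}$ this expression equals $R_j$. Taking all $z_t$ equal to a common value in $[-1/n,1/n]$ gives

$$\Gamma_j:=\max_{|x-\lambda_j|\le\delta_aa}|1-\lambda_jq(x)|\le(1+1/n)^n\max_U|c_U|\le e\max_U|c_U|.$$

Lemma B.3 now yields

$$\mathbb E|R_j|^{-1/2}\le C\,\Gamma_j^{-1/2}.\tag{9}$$

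If there are probes, define $Q$ by setting them to zero. Given the errors, they add a centered Gaussian term $g$ to $R_j$. For any variance and any $x\ne0$ we have $\mathbb E|x+g|^{-1/2}\le C|x|^{-1/2}$, because the density of $g$ is at most $C/|x|$ where $|g|\ge|x|/2$. So (9) still holds. In both cases the $R_j$ are independent.

Put $X_j=\log_+(\Gamma_j/|R_j|)$, with $X_j=0$ if $\Gamma_j=0$. By (9), $\mathbb Ee^{X_j/2}\le C$. Since $w_j\le w_*$, independence and Jensen's inequality give

$$\mathbb E\exp\Big(\sum_{j\text{ noisy}}\frac{w_jX_j}{2w_*}\Big)\le C^{W/w_*}.$$

By Markov's inequality and a union bound, with probability at least $9/10$ all programs in the family satisfy

$$\sum_{j\text{ noisy}}w_jX_j\le C(W+Bw_*).\tag{10}$$

To relate $X_j$ to $\varphi_j^*$, use the identity

$$p(x)=1-\frac x{\lambda_j}+\frac x{\lambda_j}\big(1-\lambda_jq(x)\big).$$

It gives $|p(x)|\le2\delta_a+2\Gamma_j$ for $|x-\lambda_j|\le\delta_aa$. Since $2M\delta_a\le1$, we conclude that

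$$\varphi_j^*\le\log(1+2M\Gamma_j)\le X_j+\log(1+3M|R_j|).\tag{11}$$

**Step 4: exact bands.** Here $R_j=p(\lambda_j)$. Call $\lambda_j$ *hit* if it lies within $(n+1)\delta_aa$ of a root of $p$. For a fixed program these events are independent. Each has probability at most

$$4(n+1)^2\delta_aJ_a\le16\cdot2^{-\beta}D^{-4}.$$

The probability of at least $\beta$ hits is therefore at most

$$(16\cdot2^{-\beta}D^{-3})^\beta\le16\cdot2^{-B}D^{-3}.$$

So, except with probability $16D^{-3}$, every program in the family has fewer than $\beta$ hits.

For a hit eigenvalue we use $\varphi_j^*\le Z(8a)$. For any other eigenvalue, factoring $p$ gives $|p(x)|\le e|p(\lambda_j)|$ whenever $|x-\lambda_j|\le\delta_aa$. Hence

$$\varphi_j^*\le\log(1+3M|R_j|).\tag{12}$$

**Step 5: summation.** The good events of Steps 1, 3 and 4 hold together with probability at least $3/4$. They cover every program in the family, and thus the one the method selects.

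Suppose that (5) fails for this program. By Jensen's inequality,

$$\sum_jw_j\log(1+3M|R_j|)\le W\log4 .$$

Sum Lemma B.2 over the bands and use (10)–(12). By (7), the hit eigenvalues and the terms $Z(8a)\log(1/\delta_a)$ contribute at most $C\sigma H$ in total. Therefore

$$\int_\epsilon^\theta\frac{\varphi(x)}{x^{3/2}}\,dx\le C\big(\epsilon^{-1/2}+Bw_*+\sigma H\big).$$

Insert this into Lemma B.1 and absorb the last term, using $\sigma\le c$. Together with (7), this gives

$$\frac{\log M}{\sqrt{\Lambda\epsilon}}\le H\le C'\big(n\theta^{-1/2}+Bw_*+\epsilon^{-1/2}\big),$$

where $C'$ does not depend on $M$. Choose $\log M=2C'\sqrt\Lambda$. Then $\epsilon^{-1/2}\le n\theta^{-1/2}+Bw_*$, which contradicts (4). ∎

## Appendix C. Proof of Proposition 4.4

**The reduced problem.** Let $\mathbf x_*=S^{-1}\mathbf r$. The method keeps a list $V=(\mathbf v_1,\dots,\mathbf v_d)$, initially empty. With $G=V^*SV$, define

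$$\Pi\mathbf x=\mathbf x-VG^{-1}V^*(S\mathbf x-\mathbf r),\qquad\pi(\mathbf g)=\langle\mathbf g,S\mathbf g\rangle-\langle V^*S\mathbf g,G^{-1}V^*S\mathbf g\rangle,$$

and put $E(\mathbf x)=\frac12\pi(\mathbf x-\mathbf x_*)$. The number $\pi(\mathbf g)$ is the squared distance from $\mathbf g$ to $\operatorname{span}V$ in the norm induced by $S$. This has the following consequences.

- $E$ is convex, $E(\mathbf x_*)=0$, and $E(\mathbf x)\ge\frac\mu2\|\Pi\mathbf x-\mathbf x_*\|^2$.
- The gradient $\nabla E(\mathbf x)=S\Pi\mathbf x-\mathbf r$ is orthogonal to $\operatorname{span}V$.
- Appending a vector $\mathbf v$ to $V$ multiplies $\det G$ by $\pi(\mathbf v)$ and does not increase $E$ at any point.

**The algorithm.** Fix a tolerance $\eta=\Omega^{-C_1}$ and assume $u\le\Omega^{-C_2}$. Here $C_1$ is large, and $C_2$ is large compared with $C_1$.

An epoch starts from $\mathbf x_0=\mathbf z_0$ and has $h=\lceil4\sqrt{\theta/\mu}\rceil$ steps. Step $t=0,\dots,h-1$ uses $\tau_t=2/(t+2)$ and proceeds as follows.

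1. Compute $\mathbf y=(1-\tau_t)\mathbf x_t+\tau_t\mathbf z_t$ and $\mathbf g=\nabla E(\mathbf y)$.
2. If the computed value of $\pi(\mathbf g)-\theta\|\mathbf g\|^2$ exceeds $\eta$, append $\mathbf g/\|\mathbf g\|$ to $V$, compute the new entries of $G$, and return to 1.
3. Otherwise set $\mathbf z_{t+1}=\mathbf z_t-\mathbf g/(\theta\tau_t)$ and $\mathbf x_{t+1}=(1-\tau_t)\mathbf x_t+\tau_t\mathbf z_{t+1}$.

The first epoch starts from zero. Each later epoch starts from the preceding $\Pi\mathbf x_h$ and keeps $V$. We run $O(\log\Omega)$ epochs.

**Local errors.** We maintain by induction that $d<k$, that $\|V^*V-I\|\le d/(2k)$, and that $\mathbf x_t,\mathbf z_t$ have norms at most $10/\mu$. In particular, $\|G^{-1}\|\le2/\mu$.

The objects $G,\Pi,\pi,E$ are always defined exactly in terms of the vectors actually stored. Each formula above consists of $O(1)$ products, $O(k)$ vector operations and a scalar solve with $G$. All its factors have norm at most $\Omega^C$, and the entries of $G$ are known within $Cu$. It is therefore evaluated with error at most $\Omega^Cu$, with $C$ independent of $C_1,C_2$. The only exception is the normalization in item 2, which we treat next.

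**Rejected attempts.** Let $\hat{\mathbf g}$ be the computed gradient. On rejection,

$$\pi(\hat{\mathbf g})\ge\theta\|\hat{\mathbf g}\|^2+\eta/2 .$$

Since $\pi(\hat{\mathbf g})\le2\|\hat{\mathbf g}\|^2$, we have $\|\hat{\mathbf g}\|^2\ge\eta/4$. The stored vector $\mathbf v$ is thus within $\Omega^Cu/\eta$ of $\hat{\mathbf g}/\|\hat{\mathbf g}\|$. It is equally close to the normalized exact gradient, which is orthogonal to $\operatorname{span}V$. Hence the bound on $V^*V-I$ is preserved, and $\pi(\mathbf v)\ge\theta/2$.

If $d$ reached $k$, the compression of $S$ to $\operatorname{span}V$ would have determinant

$$\frac{\det G}{\det V^*V}\ge\frac{(\theta/2)^k}{(3/2)^k}>(\theta/4)^k.$$

This is excluded by assumption. So there are fewer than $k$ rejections over all epochs.

**Accepted steps.** On acceptance, the exact gradient satisfies $\pi(\mathbf g)\le\theta\|\mathbf g\|^2+2\eta$. Thus

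$$E(\mathbf y-\mathbf g/\theta)=E(\mathbf y)-\frac{\|\mathbf g\|^2}\theta+\frac{\pi(\mathbf g)}{2\theta^2}\le E(\mathbf y)-\frac{\|\mathbf g\|^2}{2\theta}+\frac\eta{\theta^2}.$$

By convexity,

$$E(\mathbf y)\le(1-\tau_t)E(\mathbf x_t)+\tau_t\langle\mathbf g,\mathbf z_t-\mathbf x_*\rangle .$$

Up to local errors, $\mathbf x_{t+1}=\mathbf y-\mathbf g/\theta$. Expanding $\|\mathbf z_{t+1}-\mathbf x_*\|^2$ and combining the two inequalities, we obtain

$$\frac{E(\mathbf x_{t+1})}{\tau_t^2}+\frac\theta2\|\mathbf z_{t+1}-\mathbf x_*\|^2\le\frac{1-\tau_t}{\tau_t^2}E(\mathbf x_t)+\frac\theta2\|\mathbf z_t-\mathbf x_*\|^2+\Omega^C\eta .$$

We have $\tau_0=1$ and $(1-\tau_t)\tau_t^{-2}\le\tau_{t-1}^{-2}$. Since enlarging $V$ does not increase $E$, these inequalities telescope. They give

$$\|\mathbf z_t-\mathbf x_*\|^2\le\|\mathbf x_0-\mathbf x_*\|^2+\Omega^C\eta,\qquad\|\Pi\mathbf x_h-\mathbf x_*\|^2\le\tfrac14\|\mathbf x_0-\mathbf x_*\|^2+\Omega^C\eta .$$

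Up to local errors, each $\mathbf x_t$ is a convex combination of $\mathbf z_0,\dots,\mathbf z_t$. As $\|\mathbf x_*\|\le2/\mu$, the two estimates preserve the assumed norm bounds and close the induction.

For large $C_1$, the second estimate gives accuracy $\Delta$ after $O(\log\Omega)$ epochs. There are $O(k+h\log\Omega)$ attempts in total, each using $O(1)$ products and $O(k)$ vector operations. ∎
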